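# Optimal Worst Case Filter Design Is Convex but Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*— Minimizing the worst case $\mathcal H_\infty$ error of a linear time invariant filter over constant real parameters is a convex problem, and Sun and Packard showed that finite dimensional relaxations approach its optimum. We prove that it has no exact finite solution. No algorithm decides, from rational plant data, whether some stable filter of unrestricted order has worst case error below one. This holds for plants with two states, one uncertain parameter entering polynomially, and a fixed, large number of noisy sensors. It also holds for a fixed finite number of plants. More precisely, the solvability regions of polynomial families of such problems with rational coefficients are exactly the effectively open sets. Hence no computable LMI or Riccati test is lossless, and the required filter order has no computable bound. With two uncertain parameters, the largest uncertainty radius at which the error level can be met cannot be approximated within any factor, and it can be a noncomputable number.**

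## I. Introduction

For a known linear plant, $\mathcal H_\infty$ filtering has a finite solution. One linear matrix inequality (LMI) decides whether a given error level can be met, and the filter needs no more states than the plant [7]. Much work on robust filtering seeks a solution of the same form for uncertain plants, using Riccati equations [14], Lyapunov inequalities [9] or multipliers [1], [19]. For constant uncertain parameters, these conditions are in general only sufficient.

Sun and Packard [21] observed that the true worst case cost is convex in the filter. They proved that finite dimensional relaxations give $\epsilon$-suboptimal filters for every $\epsilon>0$. Multiobjective control [17] and rank one robust stabilization [11], [15] are treated by similar approximations. An infinite dimensional formulation does not, however, rule out a finite solution. The nominal problem has one, and so does the nested control problem of [18]. This leaves the question of whether the robust filtering problem has an exact test that has not yet been found.

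We show that it does not. For the two-state plants of section II, with rational coefficients, we prove the following.

- With one uncertain parameter, the set of data for which error level one can be met may be any effectively open set, that is, any union of rational balls that an algorithm can list (theorem 8).
- With one uncertain parameter, or with finitely many plants, solvability is undecidable in fixed dimensions. No computable function bounds the order of the filter (theorem 9).
- With two uncertain parameters, no algorithm can tell a robustness margin of 2 from an infinite one (theorem 11).

These results are consistent with [21]. We do not claim that the optimal cost is hard to approximate.

Earlier negative results are of a different kind. Analysis with many parameters [6] and design with a prescribed order [3], [10] are NP-hard, but they are decidable by Tarski's method [22]. The paper [23] obstructs certain LMI formulations by finding holes in sets of static gains, whereas our set of filters is convex. Megretski [13] showed that optimal mixed $\mathcal H_2/\mathcal H_\infty$ controllers can have infinite order. Undecidability is known for arbitrarily time varying uncertainty [4]. The closest result is due to Blondel and Gevers [2], who showed that simultaneous stabilizability of three plants has no semialgebraic description. Their problem is not convex, and their theorem does not exclude general algorithms. We know of no earlier proof of undecidability for a convex $\mathcal H_\infty$ design problem with time invariant, rational data.

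The proof works with the dual of the filtering problem. We show that convex constraints can force a dual variable to be a prescribed function of modulus one, and that such functions can then be multiplied. Analyticity supplies harmonic conjugates and their exponentials. Two rounds of this construction give a function of frequency whose values are dense in $\mathbb R^{m+1}$, together with the cosines of its coordinates. A single frequency inequality can then test all integer points of a polynomial. The duality argument is standard (compare [11]), and the use of a trigonometric penalty to locate integers is due to Richardson [16].

Section II states the problem. Section III contains the construction and characterizes the solvability regions. Section IV derives the limits on design algorithms. Section V gives examples, and section VI concludes.

We write $\mathbb T$ for the unit circle and $z=e^{j\theta}$ for the unit delay. Thus $\mathcal{RH}_\infty$ consists of the real rational matrices with no poles in the closed unit disk. Let $\operatorname{He}X:=X+X^*$, and let $|\cdot|$ be the Euclidean norm. The space $\mathcal L$ consists of the bounded measurable scalar functions on $\mathbb T$ with real Fourier coefficients. It is closed under products and complex conjugation. Its subspace $\mathcal H_0$ is defined by $\int z^kw\,d\theta=0$ for all $k\ge0$. These are the functions in $\mathcal L$ that extend analytically to the disk and vanish at the origin. Relations between functions on $\mathbb T$ hold almost everywhere.

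## II. Problem formulation

We consider the estimation of a signal $d(t)\in\mathbb R^2$ from the measurements

$$y(t)=V_0(\delta)\,d(t)+V_1(\delta)\,d(t-1)+n(t).\tag{1}$$

Here $n$ is sensor noise and $\delta$ is a constant unknown parameter. The real $n_y\times2$ matrices $V_0,V_1$ are polynomial in $\delta$. The state is $d(t-1)$, so the plant has order at most two. We identify the plant with $V=V_0+zV_1$.

For a compact set $\mathcal V$ of such plants, the optimal worst case gain from $(d,n)$ to the error $d-Fy$ is

$$\Lambda(\mathcal V):=\inf_{F\in\mathcal{RH}_\infty^{2\times n_y}}\ \max_{V\in\mathcal V}\ \big\|\,[\,I-FV\ \ \ -F\,]\,\big\|_\infty .\tag{2}$$

For $\mathcal V=\{V(\delta):|\delta|\le1\}$, this is problem (5) of [21] with $\hat R=[I\ \ 0]$ and $\hat V=[V\ \ I]$. A polynomial in $\delta$ is a well-posed linear fractional transformation of $\delta I$. The plant is robustly stable and $\hat V\hat V^*\ge I$, so both standing assumptions of [21] hold.

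The filter $F=0$ gives $\Lambda\le1$. We ask whether $\Lambda<1$, which is the usual suboptimal $\mathcal H_\infty$ question at level one.

**Lemma 1:** $\Lambda(\mathcal V)<1$ if and only if some $F\in\mathcal{RH}_\infty$ satisfies $\operatorname{He}(FV)>0$ on $\mathbb T$ for all $V\in\mathcal V$.

*Proof:* The cost of $F$ is below one exactly when
$$\operatorname{He}(FV)>F(VV^*+I)F^*\quad\text{on }\mathcal V\times\mathbb T.$$
This implies $\operatorname{He}(FV)>0$. Conversely, if $\operatorname{He}(FV)>0$ on this compact set, then $\epsilon F$ satisfies the inequality for small $\epsilon>0$. ■

A set of integer or rational vectors is *enumerable* if an algorithm lists its elements. A set $U\subset\mathbb R^p$ is *effectively open* if it is the union of an enumerable family of open balls with rational centers and radii. We use two classical theorems.

1) *Tarski* [22]. An algorithm decides the truth of any sentence built from polynomial equations and inequalities with rational coefficients, logical connectives, and quantifiers over $\mathbb R$. We call these *real sentences*.

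2) *Davis, Putnam, Robinson and Matiyasevich* [12]. For every enumerable $S\subset\mathbb Z^p$ there is an integer polynomial $P$ such that $\mu\in S$ if and only if $P(\mu,\nu)=0$ for some integer vector $\nu$. We say that $P$ *represents* $S$.

## III. Solvability regions via convex duality

This section has four steps. We first identify a class of feasibility problems that are dual to (2). We then study the functions that such problems can single out, use these functions to test integer points, and combine the results.

### A. Programs and their filtering problems

A *program* has unknowns $w_1,\dots,w_q\in\mathcal L$, with $q\ge1$, subject to $|w_i|\le1$. An *expression* is a real linear combination of $1$, the $w_i$ and the $\bar w_i$. The program imposes finitely many constraints of the forms

$$\ell+z\ell'\in\mathcal H_0,\tag{3}$$

$$\begin{bmatrix}\ell_1&\ell_2\\ \bar\ell_2&\ell_3\end{bmatrix}\ge0,\tag{4}$$

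where the $\ell$'s are expressions. Constraint (4) includes the requirement that $\ell_1$ and $\ell_3$ be real. It covers $\ell_1\ge0$, $|\ell_2|\le\ell_1$ and $|\ell_2|^2\le\ell_1$. An equation $\ell=0$ is written as the pair $\ell\in\mathcal H_0$, $\bar\ell\in\mathcal H_0$.

**Lemma 2:** From a program one can construct a finite set $\mathcal V$ of plants (1) such that $\Lambda(\mathcal V)<1$ if and only if the program has no solution. The number and size of the plants depend only on the numbers of unknowns and of constraints of each form. Their entries are affine functions, with integer coefficients, of the constants in the program.

*Proof:* *Step 1: homogeneous form.* Introduce $2\times2$ matrix unknowns $W_1,\dots,W_M\ge0$, one for each $w_i$ and then one for each constraint (4). Put $\rho:=(W_1)_{11}$ and $w_i:=(W_i)_{12}$ for $i\le q$. In each expression, replace the constant function $1$ by $\rho$. Require that

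- $z\rho\in\mathcal H_0$ and the constraints (3) hold;
- both diagonal entries of $W_i$ equal $\rho$ for $i\le q$;
- each remaining $W_i$ equals the matrix in its constraint (4).

After each equation is written as a pair of memberships in $\mathcal H_0$, these requirements take the form

$$\sum_{i=1}^M\int_{\mathbb T} z^k\operatorname{tr}\big(C_{li}(z)\,dW_i\big)=0,\qquad k\ge0,\quad l=1,\dots,L.\tag{5}$$

The $C_{li}$ are real $2\times2$ polynomials of degree at most one. We allow the $W_i$ in (5) to be positive semidefinite matrix measures with real Fourier coefficients.

A solution of the program gives a nonzero solution of (5) with $\rho=d\theta/2\pi$. Conversely, take a nonzero solution of (5). Since $\rho$ is real and $\int z^kd\rho=0$ for $k\ge1$, it is a multiple of Lebesgue measure. If $\rho=0$, then $W_1,\dots,W_q$ vanish, and hence so do the other $W_i$. We may therefore scale to $\rho=d\theta/2\pi$. Positivity of $W_i$ shows that $w_i$ has a density bounded by one. These densities solve the program.

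*Step 2: duality.* We claim that (5) has no nonzero solution if and only if there are real polynomials $f_1,\dots,f_L$ with

$$\operatorname{He}\sum_{l=1}^Lf_lC_{li}>0\quad\text{on }\mathbb T,\qquad i=1,\dots,M.\tag{6}$$

If (6) holds, integrate its left sides against a solution of (5), take traces and add. The result is zero, so every $W_i$ vanishes.

Suppose (6) cannot be met. Its left sides form a real subspace of the $M$-tuples of continuous Hermitian functions. This subspace misses the open convex cone of positive definite tuples. The Hahn–Banach and Riesz theorems give positive semidefinite measures $W_i$, not all zero, for which the real parts of the sums in (5) vanish. Reflect each $W_i$ by $z\mapsto\bar z$ and conjugate its entries. This preserves positivity and conjugates those sums. Adding the reflected measures to the original ones gives a nonzero solution of (5) with real Fourier coefficients.

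*Step 3: the plants.* Let $\mathcal G$ consist of the four orthogonal matrices

$$I,\qquad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Every complex $2\times2$ matrix $X$ satisfies $\frac14\sum_{G\in\mathcal G}G^TXG=\frac12(\operatorname{tr}X)I$. Let $\mathcal V$ consist of the plants

$$V^{i,G}:=\begin{bmatrix}GC_{1i}G^T\\ \vdots\\ GC_{Li}G^T\end{bmatrix},\qquad i=1,\dots,M,\quad G\in\mathcal G.$$

If (6) holds, then $F=[f_1I\ \cdots\ f_LI]$ satisfies the condition of lemma 1. Conversely, let $F=[F_1\ \cdots\ F_L]$ satisfy that condition. Since

$$\frac14\sum_{G\in\mathcal G}G^T\big(FV^{i,G}\big)G=\sum_l\tfrac12(\operatorname{tr}F_l)\,C_{li},$$

the functions $\frac12\operatorname{tr}F_l$ satisfy (6). So do their Taylor polynomials of sufficiently high degree. ■

### B. Functions determined by a program

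Call $u\in\mathcal L$ *definable* if some program with rational constants has exactly one solution, and $u$ is one of the unknowns in that solution. Finitely many definable functions can be obtained from a single program by joining their programs.

The basic device is the pair of constraints

$$|u+w|\le1+b,\qquad|u-w|\le1-b.\tag{7}$$

If $|u|\le1$ and $-1\le b\le1$, then $w=bu$ satisfies (7). *It is the only solution wherever $|b|=1$ or $|u|=1$.* The first case is immediate. In the second,
$$2=|(u+w)+(u-w)|\le|u+w|+|u-w|\le2,$$
and equality forces $u+w=(1+b)u$. In either case a program may therefore use the product $bu$ as an unknown.

**Lemma 3:** The function $\bar z$ is definable. If $u,v$ are definable and have modulus one, then $\bar u$ and $uv$ are definable. If also $\operatorname{Re}u\ne0$ almost everywhere, then $\operatorname{sign}\operatorname{Re}u$ is definable.

*Proof:* The constraint $1-zw\in\mathcal H_0$ gives $zw$ mean value one. Together with $|w|\le1$, it holds exactly for $w=\bar z$. The conjugate $\bar u$ is defined by an equation.

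By the parallelogram law, the constraints $|u+v|^2\le2+2w$ and $|u-v|^2\le2-2w$ hold exactly for $w=\operatorname{Re}(u\bar v)$. Now use (7) and the identity
$$uv=(\operatorname{Re}v)\,u+(\operatorname{Re}u)\,v-\operatorname{Re}(u\bar v).$$

For the sign, introduce a real unknown $b$, form $bu$ by (7), and impose $|\operatorname{Re}u|\le\operatorname{Re}(bu)$. ■

Let $s\in\mathcal L$ take the values $\pm1$ and have mean zero. There is a unique analytic function $h$ on the disk with $h(0)=0$ whose real part is the Poisson integral of $s$. It satisfies $|\operatorname{Re}h|\le1$. Its boundary value is $s+j\tilde s$, where the harmonic conjugate $\tilde s$ is real, odd in $\theta$, and finite almost everywhere [8].

**Lemma 4:** Let $s$ be definable, with values $\pm1$ and mean zero. For every rational $\kappa>1$, the functions

$$u=e^{j\tilde s\ln\kappa},\qquad v=\frac{2+s-j\tilde s}{2+s+j\tilde s}$$

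are definable.

*Proof:* Introduce new unknowns $u,v$. Since $|s|=1$, the products $su$ and $sv$ are available through (7). Also $\kappa^s$ is an affine function of $s$ with rational coefficients. We may thus impose

$$\kappa^su-1\in\mathcal H_0,\qquad(2-s)(1+v)-3\in\mathcal H_0.\tag{8}$$

For the stated functions, the left sides are $\kappa^h-1$ and $6/(2+h)-3$. Both belong to $\mathcal H_0$. It remains to prove uniqueness.

If $u$ satisfies (8), then $\kappa^su\,\kappa^{-h}$ is bounded and analytic. Its boundary modulus is $|u|\le1$, and its value at the origin is one. By the maximum principle it is constant. This determines $u$.

If $v$ satisfies (8), put
$$\beta:=\frac{(2-s)(1+v)}6=\frac{1+v}{2(2+s)}.$$
This function is bounded and analytic, with $\beta(0)=1/2$. The bound $|v|\le1$ reads $(2+s)|\beta|^2\le\operatorname{Re}\beta$. Hence $\operatorname{Re}\beta>0$ in the disk, and $\operatorname{Re}(1/\beta)\ge2+s$ on $\mathbb T$.

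By the Herglotz and Fatou theorems [8], $\operatorname{Re}(1/\beta)$ is the Poisson integral of a positive measure of mass 2 whose absolutely continuous part has density at least $2+s$. The function $2+s$ already has mean 2, so the measure is $(2+s)\,d\theta/2\pi$. Therefore $1/\beta=2+h$, which determines $v$. ■

The harmonic conjugate itself is recovered from

$$j\tilde s=\frac{(2+s)(\bar v-v)}{|1+v|^2}.\tag{9}$$

The next lemma lets the single variable $\theta$ play the role of several independent real variables.

**Lemma 5:** For every $m$ there are definable functions $s_0,\dots,s_m$, with values $\pm1$ and mean zero, such that $(\tilde s_0,\dots,\tilde s_m)$ lies in any given nonempty open subset of $\mathbb R^{m+1}$ on a set of frequencies of positive measure.

The functions are explicit, and the proof is in the appendix.

### C. Testing integer points

For $x=(x_0,\dots,x_m)\in\mathbb R^{m+1}$, let

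$$\sigma(x):=\sum_{i=0}^m\big(1-\cos(x_i\ln2)\big),\qquad\tau:=\frac{2\pi}{\ln2}=9.06\ldots$$

The zero set of $\sigma$ is the lattice $\tau\mathbb Z^{m+1}$. Let $\Phi(x,\sigma)$ be a real polynomial that is even in $x$. Consider the condition

$$\Phi(x,\sigma(x))\ge0\quad\text{for all }x\text{ with }9<|x_0|<10.\tag{10}$$

**Lemma 6:** There is a program that has a solution if and only if (10) holds. For given $m$ and a given degree bound, only its last constraint depends on $\Phi$. Its constants are affine functions, with rational coefficients, of the coefficients of $\Phi$.

*Proof:* Take the $s_i$ of lemma 5, and let $u_i,v_i$ be the functions of lemma 4 for $s=s_i$ and $\kappa=2$. Substitute $x_i=\tilde s_i$, so that $\sigma(x)=\sum_i(1-\operatorname{Re}u_i)$. Put
$$\Psi:=(x_0^2-81)(x_0^2-100),\qquad E:=\prod_i|1+v_i|^{2D'},$$
where $D'\ge4$ bounds the degree of $\Phi$. Then $E>0$ almost everywhere.

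A monomial of even degree in $x$ equals, up to sign, the same monomial in $jx$. By (9), $E\Phi$ and $E\Psi$ are therefore real linear combinations of monomials in the $s_i,u_i,v_i$ and their conjugates. These monomials have modulus one and are definable by lemma 3. Start from a program that defines all of them.

Add a real unknown $b$, and form its product with each monomial by (7). The last constraint is

$$(1+b)E\Phi+(1-b)E\Psi\ge0.\tag{11}$$

If it can be met, then $\max(\Phi,\Psi)\ge0$ at almost every frequency. Conversely, in that case it is met by $b=\operatorname{sign}(E\Phi-E\Psi)\in\mathcal L$. By lemma 5 and continuity, $\max(\Phi,\Psi)\ge0$ holds at almost every frequency exactly when it holds on all of $\mathbb R^{m+1}$. This is (10). ■

We now apply Richardson's device. The coordinate $x_0$ serves to cancel the factor $\tau$. Let $Q$ be a real polynomial in $m$ variables of degree at most $D$, where $D\ge2$ is even. Define

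$$Q^h(x):=x_0^DQ\Big(\frac{x_1}{x_0},\dots,\frac{x_m}{x_0}\Big),\qquad\Phi:=Q^h(x)+CA^2(1+|x|^2)^D\sigma.\tag{12}$$

This $\Phi$ is even in $x$.

**Lemma 7:** There is an integer $C$, depending only on $m$ and $D$, with the following properties.

1) If $Q(\xi)<0$ for some $\xi\in\mathbb Z^m$, then (10) fails for every $A$.
2) If $Q\ge1$ on $\mathbb Z^m$ and $A$ bounds the absolute values of the coefficients of $Q$, then (10) holds.

*Proof:* For 1), take $x=\tau(1,\xi)$. Then $\sigma(x)=0$ and $\Phi=\tau^DQ(\xi)<0$.

For 2), let $9<|x_0|<10$, and let $x'$ be a nearest point of $\tau\mathbb Z^{m+1}$. Then $x_0'=\pm\tau$, so $Q^h(x')\ge\tau^D>81$. Since $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$,
$$|x-x'|^2\le\tau^2\sigma(x)/8\le11\sigma(x).$$
Also $|x-x'|\le\tau\sqrt{m+1}/2$. For a suitable $C=C(m,D)$, the number $B:=CA^2(1+|x|^2)^D$ therefore bounds $|\nabla Q^h|^2$ on the segment from $x$ to $x'$. Hence
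$$\Phi\ge81-\sqrt{11B\sigma}+B\sigma\ge81-\tfrac{11}4>0.\qquad■$$

### D. The solvability regions

We now let the plant depend on a known data vector $a$ as well as on the unknown $\delta$.

**Theorem 8:** For $U\subset\mathbb R^p$, the following are equivalent.

1) $U$ is effectively open.
2) There are plants $V^{(1)}(a),\dots,V^{(N)}(a)$ of the form (1), polynomial in $a$ with rational coefficients, such that
$$U=\big\{a:\Lambda\big(\{V^{(1)}(a),\dots,V^{(N)}(a)\}\big)<1\big\}.$$
3) There is a plant $V(a,\delta)$ of the form (1), polynomial in $a$ and in one real parameter $\delta$, with rational coefficients, such that
$$U=\big\{a:\Lambda\big(\{V(a,\delta):|\delta|\le1\}\big)<1\big\}.$$

*Proof:* 1) ⇒ 2). Let $S$ be the set of $(k,\mu)\in\mathbb Z\times\mathbb Z^p$, with $k\ge1$, for which the closed ball with center $\mu/k$ and radius $2p/k$ lies in one of the listed balls of $U$. This set is enumerable. Let $P$ represent it, and put

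$$Q_a(k,\mu,\nu):=|ka-\mu|^2+2p\,P(k,\mu,\nu)^2-p.$$

Suppose $a\in U$. For large $k$, an integer vector $\mu$ nearest to $ka$ satisfies $(k,\mu)\in S$ and $|ka-\mu|^2\le p/4$. So $Q_a$ is negative at some integer point.

Suppose $a\notin U$. At each integer point, either $P^2\ge1$, or $(k,\mu)\in S$ and hence $|ka-\mu|>2p$. In both cases $Q_a\ge1$.

The coefficients of $Q_a$ are bounded by $A=A_0(1+|a|^2)$ for some integer $A_0$. With this $A$, the coefficients of $\Phi$ in (12) are polynomials in $a$ with rational coefficients. Lemmas 7, 6 and 2 give the required plants.

2) ⇒ 3). Let $\lambda_1,\dots,\lambda_N$ be the Lagrange polynomials for $N$ distinct rational nodes in $[-1,1]$. Put

$$V(a,\delta):=\sum_{i=1}^N\lambda_i(\delta)^2\,V^{(i)}(a).\tag{13}$$

This family contains each $V^{(i)}(a)$. Its weights are nonnegative and never vanish together, since $\sum_i\lambda_i=1$. The condition of lemma 1 is thus the same for the family and for the finite set.

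3) ⇒ 1). List all pairs consisting of an FIR filter with rational taps and a rational ball. Keep the ball if the filter has worst case cost below one for every $a$ in it. This is a real sentence, so it can be decided. Every kept ball lies in $U$. Such filters are dense in $\mathcal{RH}_\infty$, and the cost is continuous in $(F,a)$, so the kept balls cover $U$. ■

For a plant without uncertainty, the corresponding regions are semialgebraic [7]. One uncertain parameter removes every restriction except the one that follows from searching through all filters.

## IV. Limits on design algorithms

### A. Exact tests and filter order

**Theorem 9:** There is a fixed plant $V(a,\delta)$ of the form (1), polynomial in two scalar variables with rational coefficients, for which the following hold. Here $a\in\mathbb N$ and $\Lambda(a):=\Lambda(\{V(a,\delta):|\delta|\le1\})$.

1) No algorithm decides from $a$ whether $\Lambda(a)<1$.
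2) No algorithm converts $a$ into a real sentence equivalent to $\Lambda(a)<1$.
3) For every computable function $\varphi:\mathbb N\to\mathbb N$, there are infinitely many $a$ such that $\Lambda(a)<1$, but every filter with worst case cost below one has order greater than $\varphi(a)$.

The same statements hold with a fixed finite number of plants in place of the parameter $\delta$.

*Proof:* Let $K\subset\mathbb N$ be enumerable and undecidable. Apply theorem 8 to the union of the intervals $(k-\frac12,k+\frac12)$, $k\in K$. For $a\in\mathbb N$ we get $\Lambda(a)<1$ if and only if $a\in K$. This proves 1), and 2) follows from Tarski's theorem.

The existence of a stable filter with at most $\varphi(a)$ states and worst case cost below one is a real sentence, with quantifiers over the state space matrices, $\delta$, $\cos\theta$ and $\sin\theta$. If 3) failed, this sentence would decide membership in $K$ for all but finitely many $a$. Then $K$ would be decidable.

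For the finite version, use part 2) of theorem 8. ■

Part 2) covers LMIs, bilinear matrix inequalities, and coupled Riccati equations with stability and definiteness conditions. Their size may be any computable function of the data. By the same argument, every sufficient test that always terminates rejects infinitely many solvable instances.

**Remark 10:** By convexity, the cost of a filter over a finite set of plants equals its cost over their convex hull. So theorem 9 applies to polytopic uncertainty. The finite version is also a multiobjective $\mathcal H_\infty$ control problem, with one channel for each plant and no path from control to measurement. The parametric version is a robust performance synthesis problem. Both of these control problems are therefore undecidable for linear time invariant controllers of unrestricted order.

Neither the uncertainty nor the delay in (1) can be dropped. Without uncertainty, an LMI decides the question. If $V_1=0$, the maximum principle shows that the constant filter $F(0)$ is as good as $F$, and Tarski's method applies.

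### B. The robustness margin

Theorem 9 concerns an exact threshold in the cost. We now show that a standard design quantity cannot even be approximated. For a plant (1) with two parameters, define the *margin* as

$$\sup\big\{r>0:\ \Lambda\big(\{V(\delta):\delta\in[-r,r]^2\}\big)<1\big\}.$$

A number is *left computable* if it is the supremum of an enumerable set of rationals. Some finite left computable numbers are not computable, meaning that no algorithm produces them to arbitrary prescribed accuracy [20].

**Theorem 11:** Consider plants (1) that are polynomial in two parameters, with rational coefficients.

1) Every left computable $r^*\in(1,\infty]$ is the margin of such a plant. In particular, one such plant has a finite, noncomputable margin.
2) There is a computable sequence of such plants, of fixed dimensions and degree, in which every margin is $2$ or $\infty$ and no algorithm decides which. The same holds with any integer greater than 2 in place of $\infty$.

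*Proof:* The set of $(k,\mu)\in\mathbb Z^2$ with $k\ne0$ and $(\mu^2+1)/k^2<r^*$ is enumerable. Let $P$ represent it. For $r>0$, put

$$Q_r(k,\mu,\nu):=rk^2-\mu^2+(\mu^2+1)P(k,\mu,\nu)^2.$$

If $r<r^*$, there are integers with $r<\mu^2/k^2<(\mu^2+1)/k^2<r^*$. So $Q_r$ is negative at some integer point. If $r^*$ is finite, then $Q_{r^*}\ge1$ at every integer point.

Choose an integer $A$ that bounds the coefficients of $Q_{r^*}$, or any integer $A$ if $r^*=\infty$. Then (12) has the form
$$\Phi_r=\Phi_0+r\,x_0^{D-2}x_1^2,$$
which is nondecreasing in $r$. By lemmas 7 and 6, the associated program is solvable exactly when $r\ge r^*$. Only its last constraint depends on $r$. That constraint reads $\ell_0+r\ell_1\ge0$, and by (11) the other constraints imply $\ell_1\ge0$.

We next confine $r$ to two plants. In step 1 of lemma 2, add two matrix unknowns $W_+,W_-\ge0$ and the equation
$$\operatorname{tr}W_++\operatorname{tr}W_-=\ell_1.$$
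In the last constraint, replace $r\ell_1$ by $r(\operatorname{tr}W_+-\operatorname{tr}W_-)$.

This change does not affect the existence of a nonzero solution of (5). An old solution extends by $W_+=\ell_1I/2$ and $W_-=0$. In the new system, $\rho=0$ still forces all unknowns to vanish. When $\rho\ne0$, the new constraint implies the old one, because $\operatorname{tr}W_+-\operatorname{tr}W_-\le\ell_1$.

The coefficient matrices of $W_\pm$ in (5) have the form $(\alpha_l\pm r\beta_l)I$, and all other coefficients are independent of $r$. Steps 2 and 3 of lemma 2 therefore give fixed plants $V^{(1)},\dots,V^{(N-1)}$ and two further plants $V^\circ(r)$ and $V^\circ(-r)$, where $V^\circ$ is affine. This finite set has $\Lambda<1$ exactly when $r<r^*$. As in (13), put

$$V(\delta_1,\delta_2):=\sum_{i<N}\lambda_i(\delta_1)^2V^{(i)}+\lambda_N(\delta_1)^2V^\circ(\delta_2).$$

For $r\ge1$, the family over $[-r,r]^2$ contains the finite set. Each of its members is a combination of that set with nonnegative weights, not all zero. By lemma 1, the family has $\Lambda<1$ exactly when $r<r^*$. Since $r^*>1$, its margin is $r^*$. This proves 1).

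For 2), let $K$ be as in theorem 9. Put $r^*(a)=\infty$ for $a\in K$, and $r^*(a)=2$ otherwise. The triples $(a,k,\mu)$ with $k\ne0$ and $(\mu^2+1)/k^2<r^*(a)$ form an enumerable set. Hence a single polynomial $P(a,k,\mu,\nu)$ serves for all $a$. Choose $A$ to bound the coefficients of $Q_2$. This choice is valid in both cases and is computable from $a$. The construction above then gives the sequence. To replace $\infty$ by an integer $R>2$, let $A$ also bound the coefficients of $Q_R$. ■

## V. Examples

For an integer $a$, take
$$Q(\xi)=2(\xi_1^3+\xi_2^3+\xi_3^3-a)^2-1.$$
At an integer point, $Q=-1$ if the three cubes add up to $a$, and $Q\ge1$ otherwise. Lemmas 7, 6 and 2, followed by (13), give a two-state plant with one uncertain parameter. Some filter improves on $F=0$ exactly when $a$ is a sum of three integer cubes.

For $a=32$ the zero filter is optimal, because a sum of three cubes is never congruent to 5 modulo 9. For $a=33$ a better filter exists, by Booker's representation of 33 with three sixteen-digit integers [5].

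As a second example, regard $a\in\mathbb R^2$ as a complex number. Let $U$ be the set of $a$ for which some iterate of $\zeta\mapsto\zeta^2+a$, started at zero, has modulus greater than 2. Each iterate defines an open semialgebraic set, so $U$ is effectively open by Tarski's theorem. Theorem 8 gives a polynomial family of plants for which the zero filter is optimal exactly on the Mandelbrot set.

## VI. Conclusion

Worst case $\mathcal H_\infty$ filter design is convex, but with even one polynomially entering parameter it has no exact finite test and no computable order bound. The tolerance $\epsilon$ in the method of [21] is therefore unavoidable in general, as is some conservatism in any finite LMI method. With two parameters, the robustness margin cannot be approximated.

Our plants have only two states, but the number of sensors and the degree in $\delta$ are large, and we have not tried to minimize them. The proofs do not settle the cases of a single sensor, a scalar estimated signal, or a small number of plants.

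## VII. References

[1] R. Bhattacharya and F. Biertümpfel. Robust $\mathcal H_\infty$ observer design via Finsler's lemma and IQCs. arXiv:2604.03989, 2026.

[2] V. Blondel and M. Gevers. Simultaneous stabilizability of three linear systems is rationally undecidable. *Math. Control Signals Systems*, 6:135–145, 1993.

[3] V. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Contr. Optim.*, 35(6):2118–2127, 1997.

[4] V. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.*, 41(2):135–140, 2000.

[5] A. R. Booker. Cracking the problem with 33. *Research in Number Theory*, 5:26, 2019.

[6] R. D. Braatz, P. M. Young, J. C. Doyle, and M. Morari. Computational complexity of $\mu$ calculation. *IEEE Trans. Auto. Contr.*, 39(5):1000–1002, 1994.

[7] P. Gahinet and P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. *Int. J. Robust Nonlinear Contr.*, 4:421–448, 1994.

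[8] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[9] J. C. Geromel, J. Bernussou, G. Garcia, and M. C. de Oliveira. $H_2$ and $H_\infty$ robust filtering for discrete-time linear systems. *SIAM J. Contr. Optim.*, 38(5):1353–1368, 2000.

[10] R. Ghane and B. Hassibi. Scalar $H_\infty$ rational approximation is NP-hard. arXiv:2612.46146.

[11] A. Ghulchak and A. Rantzer. Robust control under parametric uncertainty via primal-dual convex analysis. *IEEE Trans. Auto. Contr.*, 47(4):632–636, 2002.

[12] Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[13] A. Megretski. On the order of optimal controllers in the mixed $H_2/H_\infty$ control. In *Proc. IEEE Conf. Decision and Control*, 1994.

[14] I. R. Petersen and A. V. Savkin. *Robust Kalman Filtering for Signals and Systems with Large Uncertainties*. Birkhäuser, 1999.

[15] A. Rantzer and A. Megretski. A convex parameterization of robustly stabilizing controllers. *IEEE Trans. Auto. Contr.*, 39(9):1802–1808, 1994.

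[16] D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic*, 33(4):514–520, 1968.

[17] C. W. Scherer. Multiobjective $H_2/H_\infty$ control. *IEEE Trans. Auto. Contr.*, 40(6):1054–1062, 1995.

[18] C. W. Scherer. Structured $H_\infty$-optimal control for nested interconnections: a state-space solution. arXiv:1305.1746, 2013.

[19] C. W. Scherer and İ. E. Köse. Robustness with dynamic IQCs: an exact state-space characterization of nominal stability with applications to robust estimation. *Automatica*, 44(7):1666–1675, 2008.

[20] E. Specker. Nicht konstruktiv beweisbare Sätze der Analysis. *J. Symbolic Logic*, 14(3):145–158, 1949.

[21] K. Sun and A. Packard. Optimal, worst case filter design via convex optimization. In *Proc. IEEE Conf. Decision and Control*, 2003.

[22] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

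[23] When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821.

## Appendix

*Proof of lemma 5:* The function $h_*(\zeta):=\frac4\pi\arctan\zeta$ maps the disk conformally onto the strip $|\operatorname{Re}w|<1$. Its boundary value is $s_*+jt$, where

$$s_*=\operatorname{sign}\cos\theta,\qquad t=\tilde s_*=\frac2\pi\ln\Big|\tan\Big(\frac\pi4+\frac\theta2\Big)\Big|.$$

The map $\theta\mapsto t$ is a homeomorphism from $(-\pi/2,\pi/2)$ onto $\mathbb R$.

Let $c_0,\dots,c_m$ be the logarithms of distinct primes. They are linearly independent over $\mathbb Q$. Lemmas 3 and 4 show in turn that $s_*$, $e^{jc_it}$ and

$$s_i:=s_*\operatorname{sign}\cos(c_it)$$

are definable.

To find $\tilde s_i$, write $c=c_i$ and define on the strip

$$g(w):=\sum_{k\ge0}\Big[h_*\big(e^{c(w-1-2k)}\big)-h_*\big(e^{-c(w+1+2k)}\big)\Big].$$

The terms with $k\ge1$ are $O(e^{-2kc})$, uniformly on the closed strip. So $g$ is analytic and odd, and its real part is bounded.

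At $w=1+jt$, put $\eta_k:=h_*(e^{-2kc+jct})$. Since $h_*$ has real Taylor coefficients,

$$g(1+jt)=\sum_{k\ge0}(\eta_k-\bar\eta_{k+1})=\eta_0+2j\sum_{k\ge1}\operatorname{Im}\eta_k$$

whenever $\cos ct\ne0$. The real part is $\operatorname{sign}\cos ct$. By oddness, the real part at $-1+jt$ is $-\operatorname{sign}\cos ct$.

Thus $g\circ h_*$ is analytic in the disk, vanishes at the origin, and has bounded real part with boundary value $s_i$. It follows that $s_i$ has mean zero. Moreover, for almost every $\theta\in(-\pi/2,\pi/2)$,

$$\tilde s_i=\psi_i(c_it),\qquad\psi_i(\phi):=\operatorname{Im}h_*(e^{j\phi})+2\sum_{k\ge1}\operatorname{Im}h_*(e^{-2kc_i+j\phi}).$$

The function $\psi_i$ has period $2\pi$, and the series in its definition is bounded and continuous. So $\psi_i$ is continuous on $(-\pi/2,\pi/2)$ and tends to $\pm\infty$ at $\pm\pi/2$. It therefore maps this interval onto $\mathbb R$.

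Let $O\subset\mathbb R^{m+1}$ be open and nonempty. The points $\phi\in(-\pi/2,\pi/2)^{m+1}$ with $(\psi_0(\phi_0),\dots,\psi_m(\phi_m))\in O$ form a nonempty open set. By Kronecker's theorem, the line $t\mapsto(c_0t,\dots,c_mt)$ is dense modulo $2\pi$, so it lies in that set for an interval of values of $t$. This interval corresponds to an interval of frequencies. ■
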